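# A Sharp Integral Test for Global Convergence of Oja's Component Flow with Time-Varying Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a constant matrix with a gap in the real parts of its eigenvalues, the Oja flow is known to approach the dominant invariant subspace from almost every initial value. This paper extends that theorem to time-varying $n\times n$ matrices and finds the weakest condition on the singular values $\sigma_1(t)\ge\dots\ge\sigma_n(t)$ of the transition matrix that guarantees it. Let the coefficient matrix be bounded and let $r\le m<n$. If $\prod_{i=r}^{m}\sigma_{m+1}(t)/\sigma_i(t)$ is integrable on $[0,\infty)$, then almost every rank-$r$ solution approaches the span of the $m$ leading left singular vectors. If it is not integrable, there is a bounded matrix with the same $\sigma_i(t)$ for which no family of $m$-dimensional subspaces attracts a set of positive measure. For $r=m$, this matrix can be taken to be an arbitrarily small perturbation of the given one that vanishes at infinity. At each time the error has order $\sigma_{m+1}/\sigma_r$ in probability, and no $m$-dimensional subspace gives a smaller order. For constant matrices with a gap at $m$, we recover the theorem of Tsuzuki and Ohki and obtain the exact exponent for almost every initial value.

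## I. Introduction

Principal component flows compute a few dominant directions of a large matrix without decomposing it. In low-rank filters and observers, that matrix often depends on time [5], [6]. Its instantaneous eigenvalues then no longer determine the long-time behavior, and a different convergence criterion is needed.

### A. Background of the Oja Flow

We study the Oja flow [1]

$$\frac{d}{dt}U(t)=\big(I_n-U(t)U(t)^\top\big)A(t)U(t),\qquad U(0)=U_0\in\mathrm{St}(r,n),\tag{1}$$

where $A:[0,\infty)\to\mathbb R^{n\times n}$ is locally integrable. The rate parameter $\varepsilon$ of [3] is included by replacing $A$ with $A/\varepsilon$. Let $\Phi$ solve $\dot\Phi=A\Phi$, $\Phi(0)=I_n$, and let $\sigma_1(t)\ge\dots\ge\sigma_n(t)$ be its singular values. For $1\le r\le m<n$, put

$$\rho_i(t):=\frac{\sigma_{m+1}(t)}{\sigma_i(t)}\quad(r\le i\le m),\qquad p(t):=\prod_{i=r}^m\rho_i(t).\tag{2}$$

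### B. Related Work

Yan, Helmke and Moore [2] analyzed constant symmetric positive-definite matrices. Kuo, Lin and Shieh [4] treated general constant matrices with a gap at $r$. Tsuzuki and Ohki [3] allowed a gap at any $m\ge r$ and listed time-varying matrices as an open problem.

Ohki [5] subsequently gave a local tracking result for time-varying matrices. It requires small $\varepsilon$, diagonalizability, a uniform gap, and an eigenvector matrix with constant Gram matrix. Its target is the instantaneous eigenspace, which is tracked approximately. Our target is defined by $\Phi$ and is approached exactly.

### C. Contributions

For bounded $A$, the results are as follows. Section III also covers unbounded $A$, with a weight in the integral.

1. **An integral test** (Theorem 10). If $\int_0^\infty p\,dt<\infty$, almost every solution approaches the dominant $m$-dimensional subspace of $\Phi(t)$. Neither slow variation nor exponential separation is required.
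2. **Optimality** (Theorems 13 and 14). If $\int_0^\infty p\,dt=\infty$, convergence fails almost everywhere for some bounded matrix with the same $\sigma_i(t)$, whatever $m$-dimensional target is chosen. For $r=m$, a small perturbation of $A$ suffices.
3. **Exact rates** (Theorems 9 and 10). The error has order $\rho_r(t)$ in probability, and almost every solution has the same upper exponential rate as $\rho_r$.
4. **The domain of attraction** (Theorem 11). If $\int_0^\infty\rho_m\,dt<\infty$, the domain contains an explicit open set of full measure.

The test is optimal as a condition on the singular values. A particular matrix may fail it and still give convergence (Example 17).

### D. Organization and Notation

Section II recalls earlier results, Section III contains the convergence analysis, and Section IV gives applications.

*Notation.* We write $\mathrm{St}(r,n)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$, and $\mu$ is its uniform probability measure. Norms are Euclidean or induced, $A_{\rm sym}=(A+A^\top)/2$, and eigenvalues are ordered by decreasing real part. The $i$th singular value of a matrix $X$ is $\sigma_i(X)$. We put $d=m-r+1$. The letter $C$ denotes constants depending only on $n$, and a subscript indicates further dependence.

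The orthogonal projector onto a subspace $S$ is $\Pi_S$. For $X$ of full column rank, $\theta(X,S)$ is the largest distance from $S$ of a unit vector in the column space of $X$. If $U\in\mathrm{St}(r,n)$ and $\dim S\ge r$, then $\theta(U,S)=\|(I_n-\Pi_S)U\|$. The distance from $U$ to the orthonormal frames in $S$ then lies between $\theta$ and $\sqrt2\,\theta$.

## II. Summary of Existing Results

### A. Convergence Analysis in Euclidean Space

Replacing $A$ with $A+aI_n$ leaves (1) unchanged on $\mathrm{St}(r,n)$ but affects nearby solutions.

**Proposition 1** ([3, Thm. 9], [5, Prop. 1]). *If $A$ is bounded and $A_{\rm sym}(t)+aI_n$ is uniformly positive-definite, then every full-rank solution of the shifted flow converges exponentially to $\mathrm{St}(r,n)$.*

### B. Convergence Analysis on the Stiefel Manifold

The following is the theorem that we extend.

**Proposition 2** ([3, Thms. 12 and 17]). *Let $A$ be constant, with $\Delta:=\mathrm{Re}\,\lambda_m-\mathrm{Re}\,\lambda_{m+1}>0$. Let $E_+$ and $E_-$ be the spectral subspaces of the first $m$ and the last $n-m$ eigenvalues. If the column space of $U_0$ meets $E_-$ only in $0$, then $\theta(U(t),E_+)=O(e^{-(\Delta-\delta)t})$ for every $\delta>0$. These initial values have full measure. If $r=m$, then $U(t)$ converges to an equilibrium.*

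### C. Other Related Work

Convergence of singular subspaces under exponential separation underlies the proofs of the multiplicative ergodic theorem in [7], [8]. Last and Simon [9] replaced exponential separation by summability for $2\times2$ matrices. The first step of Theorem 11 is their type of argument. Uniform exponential separation is characterized in [10], and the related QR methods are analyzed in [11], [12].

For a fixed matrix, the benefit of a gap between nonadjacent singular values is familiar from randomized subspace approximation [13], [14]. Small-ball estimates for a random frame appear in [15]. The product $p$ is analogous to Falconer's singular value function [16]. We also use standard net, Borel–Cantelli and second-moment arguments. To our knowledge, the test for $r<m$ and the converse theorems are new.

## III. Convergence Analysis for Time-Varying Oja Flow

Fix any locally integrable function $\ell$ such that

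$$\ell(t)\ge\lambda_1(A_{\rm sym}(t))-\lambda_n(A_{\rm sym}(t)),\qquad s(t):=\int_0^t\ell\to\infty .$$

For bounded $A$, we take $\ell$ to be a positive constant.

A positive measurable function $f$ is *tempered with constant $c$* if $f(t')\le cf(t)$ whenever $|s(t')-s(t)|\le1$. If $s(t')=s(t)+1$, such a function satisfies

$$c^{-1}\max\{f(t),f(t')\}\le\int_t^{t'}f\ell\le cf(t).\tag{3}$$

### A. Convergence to the Stiefel Manifold

We begin with a version of the solution formula used in [2], [3], [5].

**Lemma 3.** *Let $U_0\in\mathbb R^{n\times r}$, $D=I_r-U_0^\top U_0$, $Z=\Phi U_0$ and $M=D+Z^\top Z$. While the solution of (1) exists, there is an invertible $K(t)$ with*

$$U=ZK,\qquad KK^\top=M^{-1},\qquad I_r-U^\top U=K^\top DK .$$

*If $\|U_0\|\le1$, the solution exists for all $t\ge0$.*

*Proof.* Let $\dot K=-KU^\top AU$ with $K(0)=I_r$. Both $U$ and $ZK$ solve $\dot X=AX-XU^\top AU$, so $U=ZK$. Differentiation gives

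$$\frac d{dt}(KK^\top)^{-1}=Z^\top(A+A^\top)Z=\dot M,$$

and $M(0)=I_r$. Hence $KK^\top=M^{-1}$ and $I_r-U^\top U=K^\top(M-Z^\top Z)K=K^\top DK$.

If $\|U_0\|\le1$, then $D\ge0$, and $D$ and $Z$ have no common null vector. Thus $M(t)>0$ for all $t$, and $UU^\top=ZM^{-1}Z^\top$ is bounded on bounded intervals. ∎

In particular, $\mathrm{St}(r,n)$ is invariant, and $U(t)$ has the same column space as $\Phi(t)U_0$.

**Lemma 4.** *For constant matrices $X,Y$ of full column rank, each quotient $\sigma_i(\Phi X)/\sigma_j(\Phi Y)$ is tempered with constant $e$. Each $\sigma_i(t)$ is locally absolutely continuous, and $\lambda_n(A_{\rm sym})\le\dot\sigma_i/\sigma_i\le\lambda_1(A_{\rm sym})$ almost everywhere.*

*Proof.* For $x\ne0$ and $t\le t'$, the increment of $\log\|\Phi x\|$ lies between $\int_t^{t'}\lambda_n(A_{\rm sym})$ and $\int_t^{t'}\lambda_1(A_{\rm sym})$. By the min–max principle, the same holds for $\log\sigma_i(\Phi X)$. Both claims follow. ∎

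**Lemma 5.** *For every $X\in\mathbb R^{n\times n}$ and $\tau>0$, with the convention $\tau/0=\infty$,*

$$\mu\{\sigma_r(XU_0)\le\tau\}\le C\prod_{i=r}^n\min\{1,\tau/\sigma_i(X)\}.$$

*Proof.* By orthogonal invariance, take $X$ diagonal with ordered entries. Put $a_i=\min\{1,\tau/\sigma_i(X)\}$, so that $a_1\le\dots\le a_n$. On the event in question, some unit $u\in\mathbb R^r$ satisfies $|(U_0u)_i|\le a_i$ for all $i$.

Choose an $a_r$-net of the unit sphere of $\mathbb R^r$ with at most $Ca_r^{1-r}$ points. Some net point $u'$ then satisfies $|(U_0u')_i|\le2\max\{a_i,a_r\}$ for all $i$.

For fixed $u'$, the vector $U_0u'$ is uniform on the unit sphere of $\mathbb R^n$. A centered box contains the segments from $0$ to its points, so its spherical measure is at most its volume divided by that of the unit ball. Each net point therefore contributes at most $Ca_r^{r-1}\prod_{i\ge r}a_i$. Summing over the net proves the bound. ∎

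The next result controls all late times at once.

**Proposition 6.** *If $\tau(t)/\sigma_1(t)$ is tempered with constant $c$, then for $T\ge0$,*

$$\mu\{\sigma_r(\Phi(t)U_0)\le\tau(t)\text{ for some }t\ge T\}\le C_c\int_T^\infty\prod_{i=r}^n\min\Big\{1,\frac{\tau}{\sigma_i}\Big\}\,\ell\,dt.\tag{4}$$

*In particular, for each $\gamma>1$ and almost every $U_0\in\mathrm{St}(r,n)$,*

$$\sigma_r(\Phi(t)U_0)\ge(1+s(t))^{-\gamma}\sigma_r(t)\quad\text{for all large }t.\tag{5}$$

*Proof.* Let $q$ be the product in (4). It is tempered with constant $(ec)^n$. Choose $t_0=T$ and $s(t_j)=s(T)+j$.

If the inequality in (4) holds at some $t\in[t_j,t_{j+1}]$, Lemma 4 gives $\sigma_r(\Phi(t_j)U_0)\le ec\,\tau(t_j)$. By Lemma 5, this has probability at most $C(ec)^nq(t_j)$. Summing over $j$ and using (3) proves (4).

For (5), take $\tau=(1+s)^{-\gamma}\sigma_r$. Then $q\le(1+s)^{-\gamma}$, so the right side of (4) tends to $0$ as $T\to\infty$. ∎

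This determines the threshold for the shift when the initial value lies in the unit ball.

**Theorem 7.** *Let $A$ be bounded and $\chi=\liminf_{t\to\infty}t^{-1}\log\sigma_r(t)$. Consider (1) with $A+aI_n$ and $U_0\in\mathbb R^{n\times r}$.*

1. *If $a>-\chi$, then for Lebesgue-almost every $U_0$ whose solution exists for all $t\ge0$,*
$$\limsup_{t\to\infty}t^{-1}\log\|I_r-U^\top U\|\le-2(a+\chi).$$
*This includes almost every $U_0$ with $\|U_0\|\le1$.*
2. *If $a<-\chi$, no solution with $\|U_0\|<1$ converges to $\mathrm{St}(r,n)$.*

*Proof.* Apply Lemma 3 with $Z=e^{at}\Phi U_0$. Once $\sigma_r(Z)^2>\|D\|$,

$$\|I_r-U^\top U\|\le\frac{\|D\|}{\sigma_r(Z)^2-\|D\|}.$$

The orthonormal polar factor of a Gaussian matrix has law $\mu$. Hence (5) gives $\liminf t^{-1}\log\sigma_r(Z)\ge a+\chi$ for almost every $U_0$, which proves 1).

If $\|U_0\|<1$, then $D>0$ and

$$\|I_r-U^\top U\|\ge\frac{\lambda_r(D)}{\lambda_r(M)}\ge\frac{\lambda_r(D)}{1+e^{2at}\sigma_r(t)^2}.$$

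For $a<-\chi$, the denominator is bounded along a sequence $t\to\infty$. ∎

From now on, $U_0\in\mathrm{St}(r,n)$.

### B. Convergence of Oja Flow on the Stiefel Manifold

A family $S(t)$ of $m$-dimensional subspaces *attracts* $U_0$ if $\theta(U(t),S(t))\to0$. We call the family *dominant* if, for some constant $c_S$,

$$\|(I_n-\Pi_{S(t)})\Phi(t)\|\le c_S\,\sigma_{m+1}(t)\qquad(t\ge0).$$

The span of $m$ leading left singular vectors is dominant with $c_S=1$. The subspace $E_+$ of Proposition 2 is also dominant, as shown in Corollary 18. For every dominant family, Lemma 3 gives

$$\theta(U(t),S(t))\le\frac{c_S\,\sigma_{m+1}(t)}{\sigma_r(\Phi(t)U_0)}.\tag{6}$$

For lower bounds, we represent the initial subspace by an $n\times r$ matrix $G$ with independent standard Gaussian entries. Its column space has the same law as that of $U_0$.

Let $\xi\in\mathbb R^r$ be a unit vector annihilated by the first $r-1$ rows of $G$, chosen as a measurable function of those rows. For $r=1$, take $\xi=1$. Put $g=G\xi$. Then $g_1=\dots=g_{r-1}=0$, and $g_r,\dots,g_n$ are independent standard Gaussians.

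**Lemma 8.** *Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$, and let $\dim S=m$. At least one of the following holds.*

*(a) $\mathbb P(\theta(\Sigma G,S)\le\delta\mid g)\le C\sqrt\delta$ for all $\delta\in(0,1]$.*

*(b) There is a unit vector $\nu\perp S$, supported on the first $m+1$ coordinates, with $|\nu_i|\ge n^{-1/2}$ for some $r\le i\le m+1$.*

*Proof.* By counting dimensions, there is a unit $\nu\perp S$ supported on the first $m+1$ coordinates. Some $|\nu_i|$ is at least $n^{-1/2}$. If $i\ge r$, then (b) holds, so suppose $i<r$.

Project the $i$th row of $G$ onto the plane orthogonal to the other $r-2$ rows among the first $r-1$. Write the projection as $a\xi'$, with $a>0$ and $\|\xi'\|=1$. Then $\xi'\perp\xi$, and $a$ has density $ae^{-a^2/2}\le1$. Moreover,

$$v:=G\xi'=ae_i+g',$$

where $g'$ is standard Gaussian on the coordinates $r,\dots,n$. Conditioning on the first $r-1$ rows shows that $a$, $g'$ and $g$ are independent.

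Since $\|\Sigma v\|\le\sigma_i\|v\|$,

$$\theta(\Sigma G,S)\ge\frac{|\nu^\top\Sigma v|}{\|\Sigma v\|}\ge\frac{|\nu_ia+\nu^\top\Sigma g'/\sigma_i|}{\|v\|}.$$

Thus $\theta\le\delta$ forces $\|v\|>\delta^{-1/2}$ or a numerator of at most $\sqrt\delta$. Given $g$, these events have probabilities at most $(n+1)\delta$ and $2\sqrt{n\delta}$. This proves (a). ∎

**Theorem 9.** *Let $t\ge0$ and $\delta\in(0,1]$.*

1. *For a dominant family, $\mu\{\theta(U(t),S(t))>c_S\rho_r(t)/\delta\}\le C\delta$.*
2. *For every $m$-dimensional subspace $S$, $\mu\{\theta(U(t),S)\le\delta\rho_r(t)\}\le C\sqrt\delta$.*

*Thus the error for a dominant family tends to zero in measure if and only if $\rho_r\to0$. If $\rho_r\not\to0$, no family attracts a set of positive measure.*

*Proof.* Statement 1) follows from (6) and Lemma 5 with $\tau=\delta\sigma_r(t)$.

For 2), orthogonal invariance allows us to take $\Phi(t)=\Sigma$. Case (a) of Lemma 8 suffices because $\rho_r\le1$. In case (b), $\nu^\top\Sigma g$ is a centered Gaussian with standard deviation at least $\sigma_{m+1}/\sqrt n$. Also $\|\Sigma g\|\le\sigma_r\|g\|$. Hence $\theta\le\delta\rho_r$ forces

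$$\|g\|>\delta^{-1/2}\quad\text{or}\quad|\nu^\top\Sigma g|\le\sqrt\delta\,\sigma_{m+1}.$$

The total probability is at most $n\delta+\sqrt{n\delta}$.

Finally, suppose $\rho_r(t_k)\ge c>0$ with $t_k\to\infty$. An attracted initial value satisfies $\theta\le\delta\rho_r$ at all but finitely many $t_k$. By Fatou's lemma, such values have measure at most $C\sqrt\delta$ for every $\delta$. ∎

Convergence of individual solutions involves all the singular values from $\sigma_r$ to $\sigma_{m+1}$.

**Theorem 10 (Integral test).** *Let $S(t)$ be a dominant family, and write $\theta(t)=\theta(U(t),S(t))$.*

1. *For $T\ge0$ and $\eta\in(0,1]$,*
$$\mu\Big\{\sup_{t\ge T}\theta(t)>c_S\eta\Big\}\le C\eta^{-d}\int_T^\infty p\,\ell\,dt.$$
*In particular, $S(t)$ attracts almost every initial value if*
$$\int_0^\infty\prod_{i=r}^m\frac{\sigma_{m+1}(t)}{\sigma_i(t)}\;\ell(t)\,dt<\infty.\tag{7}$$
2. *Whether or not (7) holds, for each $\gamma>1$ and almost every $U_0$, we have $\theta(t)\le c_S(1+s(t))^\gamma\rho_r(t)$ for all large $t$.*
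3. *If $A$ is bounded, then for almost every $U_0$,*
$$\limsup_{t\to\infty}t^{-1}\log\theta(t)=\limsup_{t\to\infty}t^{-1}\log\rho_r(t).$$

*Proof.* Apply (6) and (4) with $\tau=\sigma_{m+1}/\eta$. The quotient $\tau/\sigma_1$ is tempered with constant $e$, and the product in (4) is at most $\eta^{-d}p$. This proves the bound in 1). Under (7), let $T\to\infty$ and then $\eta\to0$ along a sequence.

Statement 2) follows from (5) and (6), and it gives "$\le$" in 3).

For the reverse inequality, choose $t_k\ge k$ along which the upper limit on the right is attained. Apply Theorem 9 with $\delta=k^{-4}$. By the Borel–Cantelli lemma, almost every solution satisfies $\theta(t_k)>k^{-4}\rho_r(t_k)$ for large $k$. Since $t_k^{-1}\log k\to0$, the claim follows. ∎

### C. Evaluation of the Domain of Attraction

A stronger condition gives an explicit set of attracted initial values. For $r=m$, it coincides with (7).

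**Theorem 11.** *Suppose $\int_0^\infty\rho_m\ell\,dt<\infty$. Then $\rho_m\to0$, and the projector $\Pi(t)$ onto the $m$ leading right singular vectors of $\Phi(t)$ has a limit $\Pi_\infty$. The set*

$$\mathcal V_{m,r}:=\{U_0\in\mathrm{St}(r,n):\mathrm{rank}(\Pi_\infty U_0)=r\}$$

*is open and has full measure. For each $U_0\in\mathcal V_{m,r}$ and each dominant family, $\theta(U(t),S(t))=O(\rho_m(t))$.*

*If also $r=m$ and $\int_0^\infty\rho_m\|A\|\,dt<\infty$, any two solutions $U,\hat U$ starting in $\mathcal V_{r,r}$ satisfy $U(t)-\hat U(t)W\to0$ for a constant orthogonal matrix $W$.*

*Proof.* By (3), $\rho_m\to0$. Let $t\le t'$ with $s(t')-s(t)\le1$, and let $x\in\ker\Pi(t)$ be a unit vector. Lemma 4 gives

$$\|\Pi(t')x\|\le\frac{\|\Phi(t')x\|}{\sigma_m(t')}\le e\,\frac{\|\Phi(t)x\|}{\sigma_m(t)}\le e\rho_m(t).$$

The projectors have equal rank, so $\|\Pi(t')-\Pi(t)\|\le e\rho_m(t)$. Chaining these estimates and using (3) shows that $\Pi_\infty$ exists, has rank $m$, and satisfies

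$$\|\Pi(t)-\Pi_\infty\|\le e^2\int_t^\infty\rho_m\ell .$$

The rank condition is open. It has full measure because $\Pi_\infty G$ almost surely has rank $r$. Moreover,

$$\sigma_r(\Phi(t)U_0)\ge\sigma_m(t)\,\sigma_r(\Pi(t)U_0),$$

and the last factor has a positive limit on $\mathcal V_{m,r}$. The rate now follows from (6).

For $r=m$, put $P=UU^\top$ and $\hat P=\hat U\hat U^\top$. Then $\|P-\hat P\|=O(\rho_m)$, and

$$\frac d{dt}(\hat U^\top U)=\hat U^\top A^\top(P-\hat P)U+\hat U^\top(\hat P-P)AU$$

is integrable. Hence $\hat U^\top U$ tends to some $W$, and

$$U-\hat UW=(P-\hat P)U+\hat U(\hat U^\top U-W)\to0 .$$

Both frames are orthonormal, so $W$ is orthogonal. ∎

The last step adapts the integrability argument given for constant matrices in [17].

### D. Optimality of the Integral Test

We now show that (7) cannot be weakened. The idea is to sweep a thin cone of badly behaved initial values across the manifold. The first step shows that no subspace approximates more than a small fraction of the solutions starting in that cone.

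Write $y=(g_r,\dots,g_{m+1})\in\mathbb R^{d+1}$, keeping these indices for its coordinates.

**Lemma 12.** *Let $\Sigma$ be as in Lemma 8, and define $\rho_i$ and $p$ by (2). For $0<\eta\le1/(2n)$, put*

$$\mathcal C=\{y:|y_i|<\eta\rho_i|y_{m+1}|\text{ for }r\le i\le m\}.$$

*Then $\mathbb P(y\in\mathcal C)\ge p/C_\eta$. For every $m$-dimensional $S$ and every $\delta\in(0,1]$,*

$$\mathbb P\big(\theta(\Sigma G,S)\le\delta\mid y\in\mathcal C\big)\le C_\eta\sqrt\delta .$$

*Proof.* The vector $(y_i/y_{m+1})_{i=r}^m$ has density proportional to $(1+\|\cdot\|^2)^{-(d+1)/2}$. On $[-1,1]^d$ this density lies between two positive constants, which gives the first claim. It also shows that, given $y\in\mathcal C$, the variables

$$\zeta_i=\frac{y_i}{\rho_iy_{m+1}}\qquad(r\le i\le m)$$

have joint density at most $C_\eta$ on $(-\eta,\eta)^d$.

Case (a) of Lemma 8 gives the second claim directly. In case (b), put $h(\zeta)=\nu_{m+1}+\sum_{i=r}^m\nu_i\zeta_i$. For $y\in\mathcal C$,

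$$\nu^\top\Sigma g=\sigma_{m+1}y_{m+1}h(\zeta),\qquad\|\Sigma g\|\le\sqrt2\,\sigma_{m+1}\|g\|,\qquad\|y\|\le\sqrt2\,|y_{m+1}|.$$

Hence $\theta\ge|h(\zeta)|\,\|y\|/(2\|g\|)$. So $\theta\le\delta$ forces $\|y\|/\|g\|\le\sqrt\delta$ or $|h(\zeta)|\le2\sqrt\delta$.

The ratio $\|y\|/\|g\|$ is independent of the direction of $y$. It is also at least the modulus of one coordinate of a uniform unit vector. The first event therefore has conditional probability at most $C\sqrt\delta$.

If $|\nu_i|\ge n^{-1/2}$ for some $r\le i\le m$, the density bound gives $C_\eta\sqrt\delta$ for the second event. Otherwise $|\nu_{m+1}|\ge n^{-1/2}$, and

$$|h|\ge n^{-1/2}-\sqrt n\,\eta\ge\frac1{2\sqrt n}.$$

The second event is then empty for $\delta<1/(16n)$, and the bound is trivial for larger $\delta$. ∎

**Theorem 13.** *Suppose (7) fails, and let $\kappa\in(0,1]$. There is a locally integrable $\tilde A$ with the following properties.*

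1. *Its transition matrix has singular values $\sigma_1(t),\dots,\sigma_n(t)$ for all $t$.*
2. *$\|\tilde A\|\le\|A\|+\kappa\ell$ and $\lambda_1(\tilde A_{\rm sym})-\lambda_n(\tilde A_{\rm sym})\le(1+\kappa)\ell$ almost everywhere.*
3. *For its Oja flow, no family of $m$-dimensional subspaces attracts a set of positive measure.*

*Proof.* **Step 1: Construction.** Put

$$\beta(t)=\frac\kappa2\int_0^t\rho_r\ell .$$

Since $\rho_r\ge p$, we have $\beta\to\infty$. Let $T_k$ be the first time at which $\beta=k\pi$, and let $t_j$ be the first time at which $s=j$. The sets

$$\mathcal J_k=\{j\ge1:k\pi\le\beta(t_j)<(k+1)\pi\}$$

are finite, and $\sum_jp(t_j)=\infty$ by (3). Choose $\mathcal K$ to be either the odd or the even positive integers, so that

$$\sum_{k\in\mathcal K}\sum_{j\in\mathcal J_k}p(t_j)=\infty.\tag{8}$$

Let $H_k$, $k\in\mathcal K$, be independent uniform elements of $SO(d+1)$, independent of $G$. Let $J$ generate unit-speed rotation in the $(y_{m+1},y_r)$-plane. Define

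$$R_0(t)=e^{(\beta(t)-k\pi)J}H_k\qquad(T_k\le t\le T_{k+1},\ k\in\mathcal K).$$

Start with $R_0(0)=I_{d+1}$, and keep this value on $[0,T_1]$ if $1\notin\mathcal K$. On each $[T_{k-1},T_k]$ with $k\in\mathcal K$, move from the current value to $H_k$ with $\|\dot R_0\|\le\dot\beta$. This is possible because every rotation equals $e^X$ with $X$ skew-symmetric and $\|X\|\le\pi$.

Set $\Sigma(t)=\mathrm{diag}(\sigma_1(t),\dots,\sigma_n(t))$ and

$$R=\mathrm{diag}(I_{r-1},R_0,I_{n-m-1}),\qquad\tilde\Phi=\Sigma R .$$

Then $\tilde\Phi$ is the transition matrix of

$$\tilde A=\dot\Sigma\Sigma^{-1}+\Sigma\dot RR^\top\Sigma^{-1}.$$

The second term has norm at most $\dot\beta/\rho_r=\kappa\ell/2$. By Lemma 4, properties 1) and 2) hold for every realization of $(H_k)$.

**Step 2: Bounded overlap.** Take $\eta=\min\{1/(2n),\kappa/(4e)\}$, and let $\mathcal C_j$ be the cone of Lemma 12 for $\Sigma(t_j)$. For $j\in\mathcal J_k$ with $k\in\mathcal K$, define

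$$B_j=\{R_0(t_j)y\in\mathcal C_j\},\qquad w_j=\mathbb P(y\in\mathcal C_j),\qquad X_k=\sum_{j\in\mathcal J_k}\mathbf 1_{B_j}.$$

We claim that $X_k\le2$. Let $\alpha$ be the polar angle of $H_ky$ in the plane of rotation, measured from the $y_{m+1}$-axis. If $B_j$ occurs, the open interval with center $\beta(t_j)$ and radius $\eta\rho_r(t_j)$ meets $-\alpha+\pi\mathbb Z$. By (3),

$$\beta(t_{j+1})-\beta(t_j)\ge\frac{\kappa}{2e}\max\{\rho_r(t_j),\rho_r(t_{j+1})\}\ge\eta\big(\rho_r(t_j)+\rho_r(t_{j+1})\big).$$

These intervals are therefore disjoint. For $j\in\mathcal J_k$, they lie in an interval of length $\pi+2\eta<2\pi$, which contains at most two points of $-\alpha+\pi\mathbb Z$. The claim follows.

**Step 3: Equidistribution.** Summing over $k\in\mathcal K$ with $k\le N$, put

$$M_N=\sum_k\sum_{j\in\mathcal J_k}w_j,\qquad f_N=M_N^{-1}\sum_kX_k .$$

By (8) and Lemma 12, $M_N\to\infty$.

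For fixed $G$ with $y\neq0$, the $X_k$ are independent. Each $B_j$ has probability $w_j$, because $H_ky$ has a uniform direction. Since $X_k^2\le2X_k$,

$$\mathbb E_H(f_N-1)^2\le2/M_N .$$

By Fubini's theorem and Fatou's lemma, almost every realization of $(H_k)$ satisfies

$$\liminf_{N\to\infty}\mathbb E_G(f_N-1)^2=0.\tag{9}$$

Fix such a realization. All probabilities below refer to $G$.

**Step 4: No family attracts.** Let $S(t)$ be any family of $m$-dimensional subspaces, and put $\theta_j=\theta(\tilde\Phi(t_j)G,S(t_j))$. The matrix $R(t_j)G$ is standard Gaussian and has the same first $r-1$ rows as $G$. Its vector $y$ is therefore $R_0(t_j)y$. Lemma 12 gives

$$\mathbb P(\{\theta_j\le\delta\}\cap B_j)\le C_\eta\sqrt\delta\,w_j .$$

Let $E_{j_0}$ be the event that $\theta_j\le\delta$ for all $j\ge j_0$. Summing the last inequality, and using $M_N\to\infty$ to discard the terms $j<j_0$, we obtain

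$$\limsup_{N\to\infty}\mathbb E_G[f_N\mathbf 1_{E_{j_0}}]\le C_\eta\sqrt\delta .$$

By (9), $\mathbb P(E_{j_0})\le C_\eta\sqrt\delta$. These events increase with $j_0$, and their union contains every attracted initial value. Letting $\delta\to0$ proves 3). ∎

For $r=m$, the counterexample can be placed arbitrarily close to the given matrix.

**Theorem 14.** *Suppose $r=m$ and (7) fails. For every $\kappa>0$, there is a locally integrable $\tilde A$ with*

$$\|\tilde A-A\|\le\kappa\ell,\qquad\|\tilde A(t)-A(t)\|=o(\ell(t)),\qquad\tilde\Phi\tilde\Phi^\top=\Phi\Phi^\top,$$

*for which no family of $r$-dimensional subspaces attracts a set of positive measure.*

*Proof.* If $\rho_r\not\to0$, take $\tilde A=A$ and use Theorem 9. Otherwise, choose $T$ with $\rho_r(t)<1$ for $t\ge T$.

**Step 1: Construction.** Take a measurable singular value decomposition $\Phi=Q\Sigma V^\top$, and let $V_r$ consist of the first $r$ columns of $V$. For $t\ge T$, the span of $V_r(t)$ is continuous, so it has a continuous orthonormal basis $X(t)$. By changing the sign of one pair of singular vectors, arrange that $\det(X^\top V_r)=1$.

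The orthogonal group is compact and $\int\rho_r\ell=\infty$. Hence there is an orthogonal $V_*$ such that every set

$$N_k=\{t\ge T:\|V(t)-V_*\|<2^{-k}\}$$

satisfies $\int_{N_k}\rho_r\ell=\infty$.

Choose times $a_k<c_k\le b_k<a_{k+1}$ with $a_k\ge k$ and $a_k,b_k\in N_k$, such that

$$\omega(t):=\frac\kappa k\,\rho_r(t)\ell(t)\mathbf 1_{N_k}(t)\qquad(a_k\le t\le c_k)$$

has integral $\pi$ over $[a_k,c_k]$. Put $\omega=0$ elsewhere. With $J=e_{r+1}e_r^\top-e_re_{r+1}^\top$, solve

$$\dot R=\omega VJV^\top R,\qquad R(0)=I_n,$$

and set $\tilde\Phi=\Phi R$. Then $R$ is orthogonal, and

$$\tilde A-A=\omega\,Q\Sigma J\Sigma^{-1}Q^\top$$

has norm $\omega/\rho_r$. This gives the three displayed properties.

**Step 2: A sign change.** The function

$$f(t)=\det\big(V_r(t)^\top R(t)U_0\big)=\det\big(X(t)^\top R(t)U_0\big)$$

is continuous for $t\ge T$. On $N_k$ we have $\|VJV^\top-V_*JV_*^\top\|\le2^{1-k}$. Variation of constants therefore gives

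$$\|R(b_k)-V_*e^{\pi J}V_*^\top R(a_k)\|\le2\pi\,2^{-k}.$$

Let $Y_k=[I_r\ 0]V_*^\top R(a_k)U_0$. The values of $V_r^\top RU_0$ at $a_k$ and $b_k$ lie within $2^{3-k}$ of $Y_k$ and $\mathrm{diag}(1,\dots,1,-1)Y_k$, respectively. Thus $f(a_k)f(b_k)<0$ whenever $\sigma_r(Y_k)>2^{3-k}$.

By Lemma 5, this last inequality fails with probability at most $C2^{-k}$. For almost every $U_0$, the function $f$ consequently has zeros $t_k\to\infty$.

Let $S_0(t)$ be the leading $r$-dimensional left singular subspace of $\Phi(t)$, which is also that of $\tilde\Phi(t)$. At a zero of $f$, the column space of $\tilde\Phi U_0$ contains a nonzero vector orthogonal to $S_0$. The perturbed solution therefore satisfies $\theta(\tilde U(t_k),S_0(t_k))=1$.

**Step 3: Other targets.** Suppose $S(t)$ attracts a set $E$ of positive measure. Choose $U_0\in E$ with zeros $t_k$ as above. Then $\|\Pi_{S(t_k)}-\Pi_{S_0(t_k)}\|\to1$.

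By Theorem 9 applied to $\tilde A$, almost every solution approaches $S_0$ along some fixed subsequence of $(t_k)$. One such solution starts in $E$. Along that subsequence it forces $\|\Pi_{S(t_k)}-\Pi_{S_0(t_k)}\|\to0$, a contradiction. ∎

Theorems 10, 13 and 14 with constant $\ell$ give the following characterization.

**Corollary 15.** *Let $A$ be bounded, and let $\mathcal A$ be the class of bounded measurable matrix functions whose transition matrices have the same singular values as $\Phi$. The following are equivalent.*

1. *$\int_0^\infty p\,dt<\infty$.*
2. *For every member of $\mathcal A$, each dominant family attracts almost every initial value.*
3. *For every member of $\mathcal A$, some family of $m$-dimensional subspaces attracts a set of positive measure.*

*If $r=m$, then for any $\kappa>0$ the equivalence persists when $\mathcal A$ is restricted to members $\tilde A$ with $\|\tilde A-A\|\le\kappa$ and $\tilde A(t)-A(t)\to0$.*

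**Example 16 (Polynomial separation).** Let $A(t)=\frac{\alpha}{1+t}\,\mathrm{diag}(I_m,0)$ with $\alpha>0$. Then $p(t)=(1+t)^{-\alpha d}$, and all Lyapunov exponents are zero. Almost every solution converges for every member of $\mathcal A$ if and only if

$$\alpha(m-r+1)>1 .$$

For $1/d<\alpha\le1$, the rank-$r$ flow therefore converges throughout $\mathcal A$, although the rank-$m$ flow does not.

**Example 17 (Constant matrices without a gap).** Let $r=m=1$ and $A=e_1e_2^\top\in\mathbb R^{n\times n}$. Every solution whose second coordinate is nonzero converges to $\pm e_1$.

For $n=2$, $\rho_1(t)$ has order $t^{-2}$, so almost-everywhere convergence holds throughout $\mathcal A$. For $n=3$, it has order $t^{-1}$. By Theorem 14, an arbitrarily small perturbation that vanishes at infinity and preserves $\Phi\Phi^\top$ then destroys convergence for almost every initial value.

## IV. Applications

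### A. Time-Invariant and Periodic Systems

Let $A$ be bounded and periodic. By Floquet's theorem, $\Phi(t)=L(t)e^{Ft}$, where $F$ is real and $L$ is continuous, periodic and invertible. For constant $A$, take $F=A$ and $L=I_n$.

**Corollary 18.** *Suppose $\Delta=\mathrm{Re}\,\lambda_m(F)-\mathrm{Re}\,\lambda_{m+1}(F)>0$, and let $E_\pm$ be the corresponding spectral subspaces of $F$. If the column space of $U_0$ meets $E_-$ only in $0$, then*

$$\theta(U(t),L(t)E_+)=O(t^{n-2}e^{-\Delta t}).$$

*For almost every $U_0$,*

$$\limsup_{t\to\infty}t^{-1}\log\theta(U(t),L(t)E_+)=-\big(\mathrm{Re}\,\lambda_r(F)-\mathrm{Re}\,\lambda_{m+1}(F)\big).$$

*Proof.* Let $F_\pm$ be the restrictions of $F$ to $E_\pm$. Up to factors that are bounded with bounded inverses, $\Phi(t)$ equals $\mathrm{diag}(e^{F_+t},e^{F_-t})$. By the gap condition, $\sigma_m(t)$ is comparable to $\|e^{-F_+t}\|^{-1}$ and $\sigma_{m+1}(t)$ to $\|e^{F_-t}\|$.

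The matrix $(I_n-\Pi_{L(t)E_+})\Phi(t)$ vanishes on $E_+$, so its norm is $O(\sigma_{m+1})$. Thus $L(t)E_+$ is dominant. Also $\rho_m=O(t^{n-2}e^{-\Delta t})$.

For $x\in E_-$, we have $\sigma_m\|\Pi(t)x\|\le\|\Phi x\|=O(\sigma_{m+1})$. Counting dimensions gives $\ker\Pi_\infty=E_-$, and Theorem 11 proves the first claim.

Yamamoto's theorem [18] states that $\sigma_i(X^k)^{1/k}$ tends to the $i$th largest eigenvalue modulus of $X$. With $X=e^F$, it gives $t^{-1}\log\sigma_i(t)\to\mathrm{Re}\,\lambda_i(F)$. Theorem 10 now proves the second claim. ∎

For constant $A$ and $r=m$, taking $\hat U$ in Theorem 11 to be an orthonormal basis of $E_+$ shows that $U(t)$ converges to an equilibrium. Proposition 2 is therefore a special case of our results. As in subspace iteration, the exponent for almost every initial value is strictly better than $\Delta$ whenever $\mathrm{Re}\,\lambda_r>\mathrm{Re}\,\lambda_m$.

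### B. The Reduced QR Algorithm

The continuous reduced QR algorithm [6], [12] computes $\Phi U_0=U_{\rm qr}R_{\rm qr}$, where $U_{\rm qr}\in\mathrm{St}(r,n)$ and $R_{\rm qr}$ is upper triangular with positive diagonal. No separation or regularity assumption is needed for the following estimate.

**Corollary 19.** *For every locally integrable $A$, almost every $U_0$, and every $i\le r$,*

$$\log(R_{\rm qr})_{ii}(t)=\log\sigma_i(t)+O\big(\log(2+s(t))\big).$$

*Proof.* Let $U_0^{(i)}$ consist of the first $i$ columns of $U_0$. It is uniform on $\mathrm{St}(i,n)$, and

$$\prod_{j\le i}(R_{\rm qr})_{jj}=\prod_{j\le i}\sigma_j(\Phi U_0^{(i)}).$$

For $j\le i$, interlacing gives $\sigma_j(\Phi U_0^{(j)})\le\sigma_j(\Phi U_0^{(i)})\le\sigma_j(t)$. Apply (5) with $r=j$, take logarithms, and subtract the identities for $i$ and $i-1$. ∎

## V. Conclusion

For bounded time-varying matrices, integrability of $\prod_{i=r}^m\sigma_{m+1}/\sigma_i$ is exactly the condition on the singular values of the transition matrix that guarantees almost-everywhere convergence of the Oja flow to a dominant $m$-dimensional subspace. The error has order $\sigma_{m+1}/\sigma_r$ in probability, and the known theorem for constant matrices with a gap follows as a special case.

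Two questions are not settled here. For $r<m$, the matrix constructed in Theorem 13 need not be close to $A$, and we do not know whether a small perturbation always suffices. We have also not determined the Hausdorff dimension of the exceptional set when (7) holds but $\int_0^\infty\rho_m\ell\,dt=\infty$.
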